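# The Weakest Facets of the TSP Polytope Can Close the Whole Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans defined the strength of a facet of the travelling salesman polytope, and showed that facets of strength at most $1+\varepsilon$ together raise the subtour bound by a factor of at most $1+\varepsilon$, provided that the degree constraints are omitted. We show that this principle fails by the largest possible margin when the degree constraints are present and the costs are metric. For every $\varepsilon>0$, the worst-case improvement due to the facets of strength at most $1+\varepsilon$ then equals the integrality gap of the subtour relaxation, which is at least $\frac43$. On $n$ uniform random points in the unit square, these facets asymptotically close the entire gap if $\varepsilon n^{1/3}\to\infty$, and none of it if $\varepsilon n^{1/2}\to0$. The proofs rest on a composition of arbitrary facets and on a metric property shared by all nontrivial facets.

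## 1 Introduction

Naddef and Rinaldi [14] asked for an indicator of how useful a class of inequalities can be in a cutting-plane algorithm for the travelling salesman problem (TSP). Goemans [6] proposed the *strength*. One writes an inequality in tight triangular form, and divides its right-hand side by the minimum of its left-hand side over the subtour polyhedron. He found that the largest strength is $\frac{10}9$ for combs, $\frac87$ for clique trees and $\frac43$ for path inequalities, the last two as limits. New facets are still assessed in this way [10].

What makes strength an indicator for a *class* is Theorem 2 of [6]: in the worst case, a class improves the subtour bound exactly as much as its strongest member. That theorem concerns relaxations without degree constraints, whereas cutting-plane codes impose them. In his concluding remarks, Goemans expressed the belief that his worst-case improvements persist with degree constraints and metric costs. He noted that this would follow if the degree constraints never changed the value of a relaxation for such costs. This is called the *parsimonious property*.

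There has been evidence in both directions. Schalekamp, Williamson and van Zuylen [20] proved that an optimal 2-matching costs at most $\frac{10}9$ times the subtour bound, as the belief predicts. Letchford (see Theis [21]) and Oswald, Reinelt and Theis [16] found relaxations without the parsimonious property, and Theis [21] gave a necessary condition for it. These results leave open whether strength predicts the effect of a class of facets even approximately.

We show that in general it does not. We take all facets of strength at most $1+\varepsilon$, and determine what they achieve together. Table 1 previews the results. There $\alpha$ is the integrality gap of the subtour relaxation, which no class of valid inequalities can exceed. The middle column follows from [6].

**Table 1:** Joint effect of the facets of strength at most $1+\varepsilon$.

| Quantity | Without degree constraints | With degree constraints | Ref. |
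|---|---|---|---|
| Worst-case improvement, all metrics | $\le1+\varepsilon$ | $=\alpha\ge\frac43$ | Thm. 6 |
| Share of the gap closed on $n$ random points in $[0,1]^d$, $\varepsilon\to0$, $\varepsilon n^{1/(d+1)}\to\infty$ | $\to0$ | $\to1$ | Cor. 10 |
| The same, $\varepsilon n^{1/d}\to0$ | $\to0$ | $\to0$ | Cor. 10 |
| Worst-case improvement, distances in $[1,2]$ | $\le1+\varepsilon$ | $\le1+20\varepsilon$ | Cor. 9 |

The first two rows come from an operation that fuses $pq$ local inequalities at an overhead of only $O(p+q)$. Fusing a few strong facets with many degree constraints gives facets that are weak, but that cut off nearly as much as their strong ingredients. The last two rows come from a property of every nontrivial facet: in tight triangular form, the average tour exceeds the right-hand side by at least five percent.

Section 2 fixes notation. Section 3 describes the fusion, and Section 4 proves the results of Table 1. We interpret them in Section 5, and state what remains open in Section 6.

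## 2 Background material

Let $V$ be a set of $n\ge5$ cities. Vectors are indexed by the edges of the complete graph on $V$. A *metric* is a nonnegative vector satisfying the triangle inequality; zero distances are allowed. The polytope $STSP$ is the convex hull of the Hamiltonian cycles. Its affine hull is given by the degree equations $x(\delta(v))=2$ [9]. The polyhedron $GTSP$ is the convex hull of the connected spanning multigraphs with even degrees [2]. The subtour polyhedron is

$$SP=\{x\ge0:\ x(\delta(S))\ge2\ \text{ for }\emptyset\ne S\subsetneq V\},$$

and $SP^=$ is its intersection with the degree equations.

For a metric $c$, let $TSP(c)$ be the length of a shortest Hamiltonian cycle. The minima of $cx$ over $SP$ and over $SP^=$ coincide [8], and we denote them by $HK(c)$. The integrality gap $\alpha$ is the supremum of $TSP(c)/HK(c)$ over nonzero metrics on any number of cities. It satisfies $\frac43\le\alpha<\frac32$ [6, 12].

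For distinct $u,v,w$, the *slack* of the triangle with *apex* $u$ is $a_{vu}+a_{uw}-a_{vw}$. An inequality $ax\ge b$ is *tight triangular* if the smallest slack at every apex is zero [15]. The vector $a$ is then a metric. Adding $\mu$ times the degree equation of $u$ raises all slacks at apex $u$ by $2\mu$ and changes no other slack. Hence every facet of $STSP$ has a tight triangular form, unique up to scaling.

A facet is *nontrivial* if it is not defined by a constraint $x_e\ge0$. The tight triangular form $ax\ge b$ of a nontrivial facet of $STSP$ also defines a facet of $GTSP$ [15]. Its *strength* is $b/HK(a)$.

Throughout, $0<\varepsilon\le1$. A nontrivial facet of $STSP$ is *$\varepsilon$-weak* if its strength is at most $1+\varepsilon$. Let $Q_\varepsilon$ and $Q_\varepsilon^=$ be obtained from $SP$ and $SP^=$ by adding all $\varepsilon$-weak facets in tight triangular form. Since $(1+\varepsilon)SP\subseteq Q_\varepsilon$, every metric $c$ satisfies

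$$\min\{cx:x\in Q_\varepsilon\}\le(1+\varepsilon)HK(c).\tag{1}$$

Our subject is the bound

$$Z_\varepsilon(c)=\min\{cx:x\in Q^=_\varepsilon\},$$

which lies between $HK(c)$ and $TSP(c)$.

## 3 Fusion of facets

### 3.1 Two lemmas

It is convenient to impose the degree equations on some nodes only. Let $U$ and $W$ be disjoint sets of nodes. A *walk* is a connected spanning multigraph on $U\cup W$ with even degrees, in which every node of $W$ has degree two. The convex hull $P(U,W)$ of the walks is a face of $GTSP$.

A *lifting* is a map from $V$ onto $U\cup W$ under which each node of $W$ has one preimage and each node of $U$ has at least three. The preimages of a node form its *class*. A vector $a$ on the nodes lifts to a vector $\tilde a$ on the cities, with value zero inside classes. Shrinking the classes turns a Hamiltonian cycle into a walk, so valid inequalities for $P(U,W)$ lift to valid inequalities for $STSP$.

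The first lemma is a variant of the node-lifting results of [15, 16].

**Lemma 1** *Let $|U\cup W|\ge3$, and let $F$ be a nontrivial facet of $P(U,W)$. Then $F$ is defined by an inequality $ax\ge b$ in which $a$ is a metric with a triangle of slack zero at every apex in $W$. For every lifting, $\tilde ax\ge b$ is tight triangular and defines a nontrivial facet of $STSP$.*

**Proof:**
Let $ax\ge b$ define $F$, and call a walk *tight* if it lies in $F$. Every edge $vw$ lies in a tight walk. Replacing it by $vu$ and $uw$, with $u\in U$, gives another walk. So all slacks at apexes in $U$ are nonnegative. We use the degree equations to make the smallest slack zero at each apex in $W$. Then $a$ is a metric, and $\tilde a$ is tight triangular. By shortcutting, every edge lies in a tight Hamiltonian cycle on $U\cup W$. Consequently every edge on $V$ lies in a tight Hamiltonian cycle on $V$.

Let $g$ be a linear function that is constant on the tight Hamiltonian cycles on $V$. We show that $g$ is a combination of $\tilde a$ and the degree equations.

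Let $z,z',z''$ be distinct cities of one class, and let $v$ be any other city. Some tight cycle visits $v,z,z',z''$ consecutively, and it remains tight when $z$ and $z'$ are exchanged. Hence $g_{vz}-g_{vz'}=g_{z''z}-g_{z''z'}$, so this difference does not depend on $v$. By adding degree equations, we may make all such differences zero. Then $g$ is constant inside each class, and we may make that constant zero as well. Thus $g$ is the lift of a vector $g'$.

A tight walk with degrees at most four is obtained by shrinking a tight Hamiltonian cycle on $V$. So $g'$ is constant on these walks. This has two consequences.

- If $u\in U$ and $a_{vu}+a_{uw}=a_{vw}$, then $g'_{vu}+g'_{uw}=g'_{vw}$. To see this, insert a second visit to $u$ into the edge $vw$ of a tight Hamiltonian cycle.
- If $u,v\in U$ and $a_{uv}=0$, then $g'_{uv}=0$. To see this, add two copies of $uv$ to a tight Hamiltonian cycle.

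Now consider any tight walk with a node $u$ of degree at least four. If $u$ has two distinct neighbours, some Euler tour contains a passage $v,u,w$ with $v\ne w$, and we shortcut it. Otherwise we delete two copies of the edge at $u$. The result is a walk of no greater length, hence a tight walk. By the two consequences above, $g'$ has not changed. Repeating this step leads to a Hamiltonian cycle, so $g'$ is constant on $F$.

Therefore $g'$ is a multiple of $a$ plus a function constant on $P(U,W)$. The lift of the latter is constant on $STSP$, and so is a combination of degree equations. Finally, $\tilde a$ is not itself such a combination, since it is tight triangular and nonzero. $\square$

The second lemma will certify that a facet is weak.

**Lemma 2** *Let $r\in\mathbb R^V$ and $R=2\sum_v r_v$, and let $h$ be a metric. Suppose that $a_{vw}\le r_v+r_w+h_{vw}$ for all edges, and that every Hamiltonian cycle has $a$-length at least $R$. Then $ax\ge R-\frac92TSP(h)$ for all $x\in SP^=$.*

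**Proof:**
Put $s_{vw}=r_v+r_w-a_{vw}$, so that $ax=R-sx$ whenever $x$ satisfies the degree equations.

Let $M$ be a matching. Add to $M$ an $h$-optimal tour, and correct the parities with edges of that tour having $h$-length at most $\frac12TSP(h)$. Shortcut an Euler tour of the result, keeping for each matched city the visit that uses its matching edge. We obtain a Hamiltonian cycle that contains $M$ and whose other edges have $h$-length at most $\frac32TSP(h)$. Its $a$-length is at most $R-s(M)+\frac32TSP(h)$. Hence $s(M)\le\frac32TSP(h)$.

By Edmonds' theorem [3], $x/3$ lies in the matching polytope, because $|S|/3\le(|S|-1)/2$ for $|S|\ge3$. Thus $sx\le\frac92TSP(h)$. $\square$

### 3.2 The fused inequality

For a set $S$ and an extra node $\rho$, called the *root*, write $P_S=P(\{\rho\},S)$. Deleting the root identifies its walks with the partitions of $S$ into paths. In particular, the degree equations on $S$ describe its affine hull.

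A *cell* consists of a set $S$, a node $u\in S$ and an inequality $fx\ge\beta$ for $P_S$ with $f_{u\rho}=1$. There are two kinds.

- In a *single* cell, $S=\{u\}$ and $\beta=2$. The inequality is the degree constraint of $u$.
- In a *proper* cell, $fx\ge\beta$ defines a nontrivial facet of $P_S$ and has the form given by Lemma 1.

Every nontrivial facet of $P_S$ gives a proper cell, since some $f_{u\rho}$ is positive and can be scaled to one. In both kinds of cell, every edge lies in an *optimal* walk, that is, a walk of length $\beta$.

Let $p,q\ge3$, and take a cell $(S_{ij},u_{ij},f^{ij},\beta_{ij})$ for each $i\le p$ and $j\le q$, with the sets $S_{ij}$ disjoint. We build a graph $G$ from three ingredients.

1. Two disjoint cycles, called *rings*, with $3p$ and $3q$ edges, each of length 2. Every third node is a *port*. The ports are $\xi_1,\dots,\xi_p$ on the first ring and $\rho_1,\dots,\rho_q$ on the second. The three edges between consecutive ports form an *arc*.
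2. For each $i,j$, the complete graph on $S_{ij}\cup\{\rho_j\}$ with lengths $f^{ij}$, where $\rho_j$ serves as the root.
3. For each $i,j$, a *link* $u_{ij}\xi_i$ of length 2.

The arcs detect parity in the same way as the paths of the path inequalities [2]. For earlier compositions of facets, see Naddef and Rinaldi [13].

Let $a^*$ be the shortest path metric of $G$. The *fused inequality* is $a^*x\ge b^*$, where

$$b^*=\sum_{i,j}\beta_{ij}+6(p+q)+4.$$

**Lemma 3** *The fused inequality is valid for $GTSP$.*

**Proof:**
It suffices to consider a connected spanning multigraph in $G$ with even degrees. The three multiplicities on an arc have the same parity, and at most one of them is zero. So an odd arc costs at least 6, and an even arc at least 8.

Fix a cell, and let $H$ be the part of the multigraph on $S\cup\{\rho\}$. Every component of $H$ contains $\rho$ or $u$. We bound the cost of $H$ together with the link.

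- If the link is unused, then $H$ is connected and even. The cost is at least $\beta$.
- If the link has odd multiplicity, then $H+u\rho$ is connected and even. The cost is at least $\beta+1$.
- If the link has positive even multiplicity, the cost is at least $\beta+4$ when $H$ is connected. Otherwise two copies of $u\rho$ make $H$ connected, and the cost is at least $\beta+2$.

It remains to find an excess of 4 over $\sum\beta_{ij}+6(p+q)$. Some cell joins the two rings, so its link is used and its $H$ is connected. If that link is even, we are done. Otherwise there is an odd link. The links form a cut, so the number of odd links is even, and four of them give the excess. If there are exactly two, then some port $\xi_i$ or $\rho_j$ belongs to exactly one of the two cells. One of the arcs at this port is even, and the excess is at least $1+1+2$. $\square$

Let $U$ be the set of ring nodes and $W$ the union of the sets $S_{ij}$. Let $m$ be the number of single cells, and put

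$$T=b^*-2m=\sum_{\text{proper cells}}\beta_{ij}+6(p+q)+4.$$

**Theorem 4** *If $T\le\varepsilon m/10$, then every lifting of the fused inequality is valid for $Q_\varepsilon^=$.*

**Proof:**
We list some tight walks, show that they nearly determine every facet containing them, and deduce that these facets are weak.

*Tight walks.* Let $H_0$ consist of the two rings and, in each cell, an optimal walk that contains $u_{ij}\rho_j$. Its length in $G$ is $b^*-4$, and it has two components. To *switch* the cell $(i,j)$ is to replace one copy of $u_{ij}\rho_j$ by the link $u_{ij}\xi_i$. Consider the following changes to $H_0$.

(a) Switch the four cells in two rows $i,i'$ and two columns $j,j'$.

(b) Switch the cells $(i,j)$ and $(i+1,j)$. On the arc from $\xi_i$ to $\xi_{i+1}$, delete any one edge and double the other two. Alternatively, do the same with $(i,j)$, $(i,j+1)$ and the arc from $\rho_j$ to $\rho_{j+1}$. Indices are cyclic.

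(c) Apply (a), and replace the walk in an unswitched cell by any optimal walk of that cell.

(d) In one cell $(i,j)$, take any optimal walk. Choose in it an edge $vw$ with $f_{vu}+f_{uw}=f_{vw}$, where $u=u_{ij}$ may be an end of the edge. Replace this edge by $v\xi_i$ and $\xi_iw$.

Each change produces a walk of $a^*$-length at most $b^*$, and hence exactly $b^*$ by Lemma 3.

*Coefficients.* Let $ax\ge b$ define a nontrivial facet of $P(U,W)$ that contains all these walks, in the form given by Lemma 1. Define $\lambda$ by $b=a(H_0)+4\lambda$.

By (a), the numbers $a_{u_{ij}\xi_i}-a_{u_{ij}\rho_j}$ form a $p\times q$ matrix in which every $2\times2$ submatrix has sum $4\lambda$. Since $p,q\ge3$, this gives

$$a_{u_{ij}\xi_i}=a_{u_{ij}\rho_j}+\lambda.\tag{2}$$

By (b), the $a$-lengths $e_1,e_2,e_3$ on an arc satisfy $e_1+e_2+e_3-2e_l=2\lambda$ for $l=1,2,3$. So every ring edge has $a$-length $2\lambda$, and in particular $\lambda\ge0$. By (c), all optimal walks of a cell have the same $a$-length. Applying (d) to the edge $u_{ij}\rho_j$ and using (2), we get $a_{\xi_i\rho_j}=3\lambda$.

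Put $r_v=0$ for ring nodes. In a single cell put $r_u=a_{u\rho}$. The triangle inequality and (2) give $3\lambda\le2r_u+\lambda$, so $r_u\ge\lambda$.

In a proper cell, $a$ is constant on a facet of $P_S$. Hence there are numbers $\lambda'$ and $r_v$, $v\in S$, such that

$$a_{vw}=\lambda'f_{vw}+r_v+r_w\qquad(v,w\in S\cup\{\rho\}).$$

A triangle with apex $v\in S$ and $f$-slack zero has $a$-slack $2r_v$, so $r_v\ge0$. Choose such a triangle $v,u,w$ with apex $u$. Applying (d) to its three edges gives

$$a_{u\xi}+a_{v\xi}-a_{uv}=a_{u\xi}+a_{w\xi}-a_{uw}=a_{v\xi}+a_{w\xi}-a_{vw}=4\lambda.$$

Adding the first two and subtracting the third, we find $a_{u\xi}=r_u+2\lambda$. By (2) we also have $a_{u\xi}=\lambda'+r_u+\lambda$. Therefore $\lambda'=\lambda$.

With $R=2\sum_vr_v$, we conclude that

$$b=R+\lambda T\qquad\text{and}\qquad R\ge2\lambda m.\tag{3}$$

*Strength.* Modify $G$ by deleting the links, adding the edges $\xi_i\rho_j$ with length 3, and giving the edge of each single cell length zero. Let $h$ be the resulting shortest path metric. Then $a_{vw}\le r_v+r_w+\lambda h_{vw}$ for all $v,w$. Inside a cell this is an equation, and for other pairs it follows from the triangle inequality at ring nodes. Moreover, $H_0$ together with two copies of $\xi_1\rho_1$ shows that $TSP(h)\le T+2\le2T$.

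These facts survive lifting. Lemma 2, applied with the metric $\lambda\tilde h$, gives $HK(\tilde a)\ge R-9\lambda T$. By (3) and the hypothesis,

$$HK(\tilde a)\ge\lambda m\qquad\text{and}\qquad b-HK(\tilde a)\le10\lambda T\le\varepsilon\lambda m.$$

By Lemma 1, $\tilde ax\ge b$ is therefore an $\varepsilon$-weak facet of $STSP$.

*Conclusion.* By linear programming duality, $a^*x\ge b^*$ is a nonnegative combination of facets of $P(U,W)$ that contain all its tight walks, plus an equation valid for $P(U,W)$. The nontrivial facets lift to $\varepsilon$-weak facets. The trivial ones lift to sums of nonnegativity constraints, and the equation lifts to a combination of degree equations. All of these hold on $Q_\varepsilon^=$. $\square$

## 4 The joint effect of weak facets

### 4.1 Weak facets enforce most local inequalities

For $y\in SP^=$ and $\emptyset\ne S\subsetneq V$, let $y_S$ be obtained by shrinking $V\setminus S$ to a root. Call $S$ *$\kappa$-bad* if the $\ell_1$-distance from $y_S$ to $P_S$ exceeds $\kappa$. The next theorem says that few small sets are bad if $y$ satisfies the weak facets and splits into many loosely connected regions.

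**Theorem 5** *For every integer $k\ge2$ and all $\kappa,\theta\in(0,1)$, there is a constant $K$, independent of $\varepsilon$, with the following property. Let $y\in Q^=_\varepsilon$ and $N,M\ge K/\varepsilon$. Let $R_1,\dots,R_N$ be disjoint sets of cities with*

$$\sum_jy(\delta(R_j))\le\varepsilon NM/K.$$

*In each $R_j$, choose at most $M$ disjoint nonempty subsets of size at most $k$. Then at most $\theta NM$ of the chosen sets are $\kappa$-bad.*

**Proof:**
Up to isomorphism, there are finitely many proper cells of size at most $k$. Let $\bar\beta\ge2$ bound their right-hand sides. The vector $y_S$ is nonnegative and satisfies the degree equations on $S$. By Hoffman's error bound [11], there is thus a $\kappa'>0$, depending only on $k$ and $\kappa$, such that every bad set $S$ carries a proper cell with $fy_S\le\beta-\kappa'$.

Suppose that more than $\theta NM$ chosen sets are bad. Call a region $R_j$ *useful* if it contains at least $\theta M/2$ bad sets and $y(\delta(R_j))\le4\varepsilon M/(\theta K)$. The regions that fail the first condition contain at most $\theta NM/2$ bad sets. At most $\theta N/4$ regions fail the second. Hence at least $\theta N/4$ regions are useful.

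Put

$$p=\lfloor\theta M/4\rfloor,\qquad q=\lfloor\theta N/8\rfloor,\qquad\nu=\frac{\varepsilon}{100\bar\beta}.$$

For large $K$ we have $p\ge\theta M/8$ and $p,q\ge\theta K/(16\varepsilon)$. Let $R_1,\dots,R_q$ be useful. In each of them, take $\lceil\nu p\rceil$ bad sets as proper cells, violated by at least $\kappa'$. Complete these to $p$ cells $S_{1j},\dots,S_{pj}$ by taking single cities from other bad sets of the region. For large $K$,

$$m\ge pq/2\qquad\text{and}\qquad T\le2\nu\bar\beta pq+7(p+q)\le\varepsilon pq/20.$$

So Theorem 4 applies to the fusion of these cells.

We choose the lifting as follows. The remaining cities of $R_j$, of which there are at least $p$, form the class of $\rho_j$. There are $3p+2q$ other ring nodes. Each receives three cities from outside $R_1\cup\dots\cup R_q$, and all cities still left over are added to the class of $\xi_1$. This is possible because $q$ further useful regions contain at least $2pq\ge9p+6q$ cities.

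Any two ring nodes are at $a^*$-distance at most 10. Indeed, each is within distance 2 of a port, and $a^*_{\xi_i\rho_j}\le3$ for all $i,j$. We bound $\tilde a^*$ on an edge leaving a cell by routing the edge through the root of that cell. This gives

$$\tilde a^*y\le\sum_{i,j}f^{ij}y_{S_{ij}}+10\Big(\sum_{j\le q}y(\delta(R_j))+6(3p+2q)\Big).$$

By Theorem 4, the left-hand side is at least $b^*\ge\sum\beta_{ij}$. The inequality of a single cell holds with equality, by the degree equations. Therefore

$$\kappa'\nu pq\le10\sum_{j\le q}y(\delta(R_j))+180(p+q).$$

The left-hand side equals $\varepsilon pq\,\kappa'/(100\bar\beta)$. The right-hand side is at most an absolute constant times $\varepsilon pq/(\theta^2K)$. This is a contradiction for large $K$. $\square$

### 4.2 The worst case

**Theorem 6** *For every $\varepsilon$, the supremum of $Z_\varepsilon(c)/HK(c)$ over nonzero metrics on any number of cities is equal to $\alpha$.*

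**Proof:**
The supremum is at most $\alpha$, since $Z_\varepsilon(c)\le TSP(c)$.

For the converse, fix a nonzero metric $c_0$ on a set $S\cup\{\rho\}$. Join a central city to $N$ hubs by edges of length $\sqrt N$. To each hub attach $N$ copies of $c_0$, identifying their roots with the hub. Let $c$ be the shortest path metric, and let $R_j$ consist of hub $j$ and its copies. Combining solutions on the copies with doubled central edges gives

$$TSP(c)\le N^2TSP(c_0)+2N^{3/2},\qquad HK(c)\le N^2HK(c_0)+2N^{3/2}.$$

Let $y$ attain $Z_\varepsilon(c)$. Since the copies meet only at hubs,

$$cy=\sum_{\text{copies }S}c_0y_S+\sqrt N\sum_jy(\delta(R_j)).$$

As $cy\le TSP(c)$, it follows that $\sum_jy(\delta(R_j))=O(N^{3/2})$.

Fix $\kappa$ and $\theta$. For large $N$, Theorem 5 with $M=N$ shows that at most $\theta N^2$ copies are $\kappa$-bad. Every other copy satisfies $c_0y_S\ge TSP(c_0)-\kappa\|c_0\|_\infty$. Since $\kappa$ and $\theta$ are arbitrary,

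$$\liminf_{N\to\infty}\frac{Z_\varepsilon(c)}{HK(c)}\ge\frac{TSP(c_0)}{HK(c_0)}.$$

Taking the supremum over $c_0$ completes the proof. $\square$

### 4.3 Euclidean instances

The same effect occurs on geometric instances. We use the boundary functional of Redmond and Yukich [19]. We also use the classical fact that $l\ge1$ points in a $j$-dimensional cube of side $L$ lie on a closed path of length $O_j(Ll^{1-1/j})$ [4].

**Theorem 7** *For every $d\ge2$ and $\gamma>0$ there is a constant $K^*$ such that, if $n\ge K^*/\varepsilon^{d+1}$, the Euclidean metric $c$ of any $n$ points in $[0,1]^d$ satisfies*

$$TSP(c)-Z_\varepsilon(c)\le\gamma n^{1-1/d}.$$

**Proof:**
Rescale so that the points lie in a box of side $n^{1/d}$. We must then bound the difference by $\gamma n$. The letter $C$ denotes constants depending only on $d$. We shall fix $L\ge1$, $k$, $\kappa$ and $\theta$ in terms of $d$ and $\gamma$. Let $K$ be given by Theorem 5, and put $t=\lceil K_1/\varepsilon\rceil$ for a constant $K_1$ that is large compared with $KL^d$. For large $K^*$ we have $tL\le n^{1/d}$ and $k<n$.

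Let $y$ attain $Z_\varepsilon(c)$, so that $cy\le TSP(c)\le Cn$. Take a randomly translated grid of mesh $tL$. Let $R_1,\dots,R_N$ be the sets of cities in the grid cubes that meet the box. An edge $e$ is cut with probability at most $dc_e/(tL)$. So some translate satisfies

$$\sum_jy(\delta(R_j))\le Cn/t.$$

Divide each grid cube into $M=t^d$ *small cubes* of side $L$. We may assume that no city lies on the boundary of a small cube. We have $n/L^d\le NM\le3^dn/L^d$. The conditions of Theorem 5 on $M$ and on the cuts hold by the choice of $K_1$. The condition $N\ge K/\varepsilon$ holds for large $K^*$, since $N\ge n/(tL)^d$. Hence, among the small cubes containing between 1 and $k$ cities, at most $C\theta n$ are $\kappa$-bad.

For a small cube with city set $S\neq\emptyset$, define $c^S$ on $S\cup\{\rho\}$ as follows. It agrees with $c$ on $S$, and $c^S_{v\rho}$ is the distance from $v$ to the boundary of the cube. Let $B(S)$ be the minimum of $c^Sx$ over $P_S$. An edge between two cubes is at least as long as the sum of the distances from its ends to their boundaries. Therefore

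$$cy\ge\sum_{|S|\le k}c^Sy_S.\tag{4}$$

The walks attaining the values $B(S)$ cover all cities by paths that end on faces of small cubes. There are at most $2n$ ends. On each of the at most $2dNM$ faces, take a short closed path through its corners and the ends lying on it. These closed paths form a connected network. By concavity, its length is at most

$$CL(NM)^{1/(d-1)}(n+NM)^{1-1/(d-1)}\le CnL^{-1/(d-1)}.$$

Add the network to the covering paths, and correct the parities inside the network. After shortcutting, we obtain

$$TSP(c)\le\sum_SB(S)+CnL^{-1/(d-1)}.\tag{5}$$

We bound $B(S)$ in three cases.

- If $|S|>k$, then $B(S)\le CL|S|^{1-1/d}\le CLk^{-1/d}|S|$.
- If $|S|\le k$ and $S$ is not bad, then $B(S)\le c^Sy_S+C\kappa L$.
- If $|S|\le k$ and $S$ is bad, then $B(S)\le kL$.

Together with (4) and (5), these give

$$TSP(c)-cy\le Cn\big(L^{-1/(d-1)}+Lk^{-1/d}+\kappa L+\theta kL\big).$$

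Choosing first $L$, then $k$, and then $\kappa$ and $\theta$ makes this at most $\gamma n$. $\square$

### 4.4 A property of all facets

We now limit what weak facets can do. Let $\bar x$ be the vector with all coordinates $2/(n-1)$. It is the average of the Hamiltonian cycles, so $a\bar x$ is the average $a$-length of a tour.

**Theorem 8** *If $ax\ge b$ is the tight triangular form of a nontrivial facet of $STSP$, then*

$$a\bar x\ge\Big(1+\frac{n-2}{14(n-1)}\Big)b\ge\frac{21}{20}\,b.$$

The proof combines Pósa's rotations [18] with an expansion argument of the kind used by Thomassé [22].

**Proof:**
Every edge lies in a Hamiltonian cycle of $a$-length $b$. Let $r\in\mathbb R^V$ minimize $\sum_vr_v$ subject to $r_v+r_w\ge a_{vw}$ for all $v\ne w$. We bound this minimum from both sides.

*Upper bound.* Let $D_v=\sum_wa_{vw}$. Given an edge $v_0v_1$, take an optimal cycle $v_0,v_1,\dots,v_n=v_0$. For $1\le j\le n-1$,

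$$a_{v_0v_1}+a_{v_jv_{j+1}}\le a_{v_0v_j}+a_{v_1v_{j+1}}.$$

This is an identity for $j=1$ and $j=n-1$, and otherwise says that an exchange of two edges cannot shorten the cycle. Summing over $j$ gives $(n-2)a_{v_0v_1}+b\le D_{v_0}+D_{v_1}$. So the numbers $(D_v-b/2)/(n-2)$ are feasible. As $\sum_vD_v=(n-1)a\bar x$, we obtain

$$(n-2)\sum_vr_v\le(n-1)a\bar x-nb/2.\tag{6}$$

*Lower bound.* Put $s_{vw}=r_v+r_w-a_{vw}\ge0$ and $\sigma=2\sum_vr_v-b$. Every Hamiltonian cycle has $s$-weight at most $\sigma$, and hence so does every Hamiltonian path. Call a Hamiltonian path of weight $\sigma$ *heaviest*. By the minimality of $r$, every city $u$ lies on an edge with $s=0$. Deleting this edge from an optimal cycle that contains it shows that $u$ is an end of a heaviest path.

Let $\mu_w=\max_{u\ne w}s_{uw}$, and let $\Gamma(w)$ be the set of cities attaining the maximum. A triangle $u,w,v$ with apex $w$ and slack zero gives $s_{uw}+s_{wv}=2r_w+s_{uv}$. Hence $\mu_w\ge r_w$.

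We claim that $|I|\le3|\Gamma(I)|$ for every set $I$ of cities. Suppose not. Removing $\Gamma(I)$ from a violating set gives a nonempty set $I$ with $I\cap\Gamma(I)=\emptyset$ and $|I|\ge2|\Gamma(I)|$. Take a minimal set with these properties.

For every nonempty $Y\subseteq\Gamma(I)$, at least $2|Y|$ cities $w\in I$ have $\Gamma(w)\cap Y\ne\emptyset$. Otherwise, deleting these cities from $I$ would contradict minimality. By Hall's theorem, we can assign to each $u\in\Gamma(I)$ two cities $w\in I$ with $u\in\Gamma(w)$, using no city twice. Call the corresponding edges $uw$ *assigned*.

Among the heaviest paths with an end $u\in\Gamma(I)$, choose one with the most assigned edges. One of the two assigned edges $uw$ is not on it. Let $v$ be the predecessor of $w$ when the path is traversed from $u$. Replacing $vw$ by $uw$ gives a Hamiltonian path with end $v$. Since $s_{uw}=\mu_w$, this path is again heaviest, and so $v\in\Gamma(w)\subseteq\Gamma(I)$. The edge $vw$ was not assigned, because $uw$ is the only assigned edge at $w$. The new path thus has more assigned edges. This contradiction proves the claim.

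By the claim and Hall's theorem, each city $w$ can choose a city in $\Gamma(w)$ so that no city is chosen more than three times. The $n$ chosen edges form a multigraph of weight $\sum_w\mu_w$. Its degrees are at most four, and each component has one cycle. We can split it into four matchings by colouring each cycle first and then proceeding outwards. Every matching extends to a Hamiltonian path, so

$$\sigma\ge\tfrac14\sum_w\mu_w\ge\tfrac14\sum_wr_w.$$

This says that $\sum_vr_v\ge\frac47b$. Substituting in (6) gives $(n-1)a\bar x\ge(n-1)b+(n-2)b/14$. The last inequality of the theorem holds since $n\ge5$. $\square$

**Corollary 9** *Every metric $c$ satisfies*

$$Z_\varepsilon(c)\le HK(c)+20\varepsilon\,\big(c\bar x-HK(c)\big).$$

*In particular, $Z_\varepsilon(c)\le(1+20\varepsilon)HK(c)$ if all distances lie in $[1,2]$.*

**Proof:**
If $20\varepsilon\ge1$, it suffices to note that $\bar x\in Q_\varepsilon^=$. Otherwise, let $x\in SP^=$ attain $HK(c)$, and put $y=(1-20\varepsilon)x+20\varepsilon\bar x$. For an $\varepsilon$-weak facet, Theorem 8 gives

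$$ay\ge(1-20\varepsilon)(1-\varepsilon)b+21\varepsilon b\ge b.$$

So $y\in Q_\varepsilon^=$, which proves the first statement. For the second, use $c\bar x\le2n\le2HK(c)$. $\square$

For independent uniform points in $[0,1]^d$, both $TSP(c)$ and $HK(c)$ are almost surely asymptotic to constant multiples of $n^{1-1/d}$ [1, 7]. Frieze and Pegden [5] proved that the two constants differ for every $d\ge2$. Combining this with Theorem 7, Corollary 9 (where $c\bar x\le\sqrt d\,n$) and inequality (1), we obtain the following.

**Corollary 10** *Let $d\ge2$, let $c$ be the Euclidean metric of $n$ independent uniform points in $[0,1]^d$, and let $\varepsilon=\varepsilon(n)$. Almost surely,*

$$\frac{Z_\varepsilon(c)-HK(c)}{TSP(c)-HK(c)}\ \longrightarrow\ \begin{cases}1&\text{if }\varepsilon n^{1/(d+1)}\to\infty,\\[2pt]0&\text{if }\varepsilon n^{1/d}\to0.\end{cases}$$

*If the degree constraints are omitted, the corresponding ratio tends to 0 whenever $\varepsilon\to0$.*

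## 5 Interpretation

We draw three conclusions.

1. With degree constraints, the effect of a class of facets cannot in general be inferred from the strengths of its members. By (1) and Theorem 6, the parsimonious property fails by factors arbitrarily close to $\alpha$, even for inequalities that define facets of both $STSP$ and $GTSP$. Equation (3) shows why. Most of the right-hand side of our facets consists of the term $R$. This term is needed to make the coefficients satisfy the triangle inequality, and it drives the strength towards 1. But it is a sum of degree equations, and so has no effect on which points of $SP^=$ are cut off.

2. For each fixed $\varepsilon$, the conjecture $\alpha=\frac43$ is equivalent to the statement that $Z_\varepsilon(c)\le\frac43HK(c)$ for all metrics. Without degree constraints, only facets of strength above $\frac43$ could refute the conjecture. With them, a counterexample, if one exists, can be certified by facets of strength below $1.001$.

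3. On random Euclidean instances, combs of bounded size leave a constant fraction of the gap open [17]. By Corollary 10, one may discard every facet of strength above $1.001$, including all combs with few teeth, and still obtain an asymptotically exact bound. Strength remains a reliable upper estimate, up to a constant factor, when the average tour is within a constant factor of the subtour bound (Corollary 9).

## 6 Concluding remarks

Our results concern the class of all weak facets. They do not decide whether the particular factors computed in [6], such as $\frac{10}9$ for combs, persist under the degree constraints. They show that a proof of this must use more about these classes than their strengths. We also give no separation algorithm for the weak facets, which by Theorem 4 can incorporate arbitrary facets of smaller polytopes.

For random Euclidean instances, the range $n^{-1/d}\le\varepsilon\le n^{-1/(d+1)}$ remains open. The exponent $1/(d+1)$ arises from balancing the length of the rings against the boundaries of the regions. Improving it would require a fusion with smaller overhead.
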